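# Short Proofs of Multi-Class $\mathcal H$-Consistency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Awasthi, Mao, Mohri and Zhong (2022b) is a family of twelve $\mathcal H$-consistency bounds for max, sum and constrained losses, in the standard and adversarial settings. This note gives a short, self-contained proof of the family. One convexity inequality handles four of the convex losses, and each adversarial bound shares its proof with its standard counterpart. Nine bounds are obtained with their published constants. The other three are false as published for $c\ge3$ classes. We disprove them and prove corrected versions that agree with the published ones for $c=2$. For the sum squared hinge loss, the optimal constant is $\sqrt{c+2}/2$.

## 1 Introduction

An $\mathcal H$-consistency bound converts a guarantee for a surrogate loss over a hypothesis set $\mathcal H$ into a guarantee for the classification error. Awasthi et al. (2022b), henceforth AMMZ, state twelve such bounds (their Theorems 7, 9, 15–17 and 22–28) and prove them one at a time. We take this family as their main theorem. Three observations shorten its proof.

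- Every $\rho$-margin surrogate dominates the target loss, with or without an adversary. After this, one competitor per family suffices. We need no rearrangement lemma, no formula for the best-in-class target risk, and no separate adversarial analysis.
- For four convex losses, the same competitor works: move some score from the predicted label to the most probable one. One lemma bounds the gain, with no case analysis on the scores.
- The conditional regret of the sum exponential loss is a sum of squares.

Theorems 22, 26 and 27 of AMMZ cannot be proved as stated, because their constants are too small (Theorem 4 below). Appendix B also makes explicit two conventions that their proofs use, and shows that neither can be dropped. Earlier work is discussed in Appendix A. The bounds are proved in Appendices C–G, which rely on no result from the consistency literature.

## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge 2$. A hypothesis $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ predicts $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$, with ties going to the largest index. Its margin is $\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y')$. We treat two settings together.

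- **Standard:** $B(x)=\{x\}$, and the target loss is $\ell(h,x,y)=\mathbb 1_{\mathsf h(x)\neq y}$.
- **Adversarial:** $B(x)=\{x':\|x-x'\|\le\gamma\}$, and $\ell(h,x,y)=\sup_{x'\in B(x)}\mathbb 1_{\rho_h(x',y)\le0}$.

The surrogates are
$$
\begin{aligned}
\Phi^{\max}(h,x,y)&=\sup_{x'\in B(x)}\Phi(\rho_h(x',y)),\\
\Phi^{\rm sum}(h,x,y)&=\sup_{x'\in B(x)}\sum_{y'\ne y}\Phi(h(x',y)-h(x',y')),\\
\Phi^{\rm cstnd}(h,x,y)&=\sup_{x'\in B(x)}\sum_{y'\ne y}\Phi(-h(x',y')).
\end{aligned}
$$
The last is evaluated and minimized only over hypotheses whose scores sum to zero on $B(x)$. The auxiliary functions are
$$
\Phi_{\rm hinge}(t)=(1-t)_+,\quad \Phi_{\rm sq}(t)=(1-t)_+^2,\quad \Phi_{\exp}(t)=e^{-t},\quad \Phi_\rho(t)=\min\{1,(1-t/\rho)_+\},
$$
where $\rho>0$.

Let $p(x,y)$ be the conditional probability of $y$ given $x$, and let $y_{\max}=\operatorname{argmax}_y p(x,y)$. For a loss $L$, define
$$
\mathcal C_L(h,x)=\sum_y p(x,y)L(h,x,y),\qquad \mathcal C_L^*(x)=\inf_{g\in\mathcal H}\mathcal C_L(g,x),\qquad \Delta\mathcal C_L=\mathcal C_L-\mathcal C_L^*.
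$$
The risk is $\mathcal R_L(h)=\mathbb E_x\,\mathcal C_L(h,x)$, and its infimum over $\mathcal H$ is $\mathcal R^*_{L,\mathcal H}$. The minimizability gap is $\mathcal M_{L,\mathcal H}=\mathcal R^*_{L,\mathcal H}-\mathbb E_x\,\mathcal C^*_L(x)\geq 0$. As in AMMZ, these expectations are assumed to be well defined. We say that $L$ *admits the bound* $\Gamma$ if, for every $h\in\mathcal H$ and every distribution,
$$
\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}+\mathcal M_{\ell,\mathcal H}\le\Gamma\big(\mathcal R_L(h)-\mathcal R^*_{L,\mathcal H}+\mathcal M_{L,\mathcal H}\big).\tag{1}
$$

We call $\mathcal H$ *symmetric* if, for every $x$, the set of its restrictions to $B(x)$ is closed under permutations of the labels. We call it *full* if its score vectors at every $x$ fill $\mathbb R^c$. Fullness is the condition "symmetric and complete" of AMMZ.

## 3 $\mathcal H$-consistency bounds

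Numbers in square brackets refer to theorems of AMMZ. **In Theorems 1–3, part (a) holds in both settings, and part (b) concerns the standard setting.**

### 3.1 Max losses

Let $\mathcal X_0$ be the set of $x$ such that $\ell(g,x,y)=0$ for some $g\in\mathcal H$ and $y\in\mathcal Y$. In the standard setting, $\mathcal X_0=\mathcal X$. Put
$$
m_g(x,y)=\inf_{x'\in B(x)}\rho_g(x',y),\qquad \mu(x)=\sup_{g\in\mathcal H}\max_y m_g(x,y),\qquad \kappa=\min\Big\{1,\inf_{x\in\mathcal X_0}\frac{\mu(x)}\rho\Big\}.
$$
Only the predicted label can have a positive margin, so $\kappa$ is the denominator in [7] and [15]. Those bounds are vacuous when $\kappa=0$.

**Theorem 1 (Bounds for $\Phi^{\max}$).**

(a) [7, 15] *If $\mathcal H$ is symmetric and $\kappa>0$, then $\Phi_\rho^{\max}$ admits $\Gamma(t)=t/\kappa$.*

(b) [9] *Let $\mathcal H$ be full, and let $\Phi$ be non-increasing with $\Phi(0)>0$ and $\Phi(+\infty)=0$. Then (1) holds for $\Phi^{\max}$ with $\Gamma(t)=t/\Phi(0)$ whenever the labels are deterministic, and in particular for $\mathcal H$-realizable distributions.*

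### 3.2 Sum losses

**Theorem 2 (Bounds for $\Phi^{\rm sum}$).**

(a) [24, 16] *Let $\mathcal H$ be symmetric. Suppose that, for each $x$, some $g\in\mathcal H$ orders the labels in the same way throughout $B(x)$, with any two scores at least $\rho$ apart. Then $\Phi_\rho^{\rm sum}$ admits $\Gamma(t)=t$.*

(b) [23; 22 corrected] *If $\mathcal H$ is full, then $\Phi_{\exp}^{\rm sum}$ admits $\Gamma(t)=\sqrt{2t}$, and $\Phi_{\rm sq}^{\rm sum}$ admits $\Gamma(t)=\frac12\sqrt{(c+2)t}$.*

### 3.3 Constrained losses

Let $K=2-\frac1{c-1}$. Thus $K<2$ always, and $K=1$ for $c=2$.

**Theorem 3 (Bounds for $\Phi^{\rm cstnd}$).**

(a) [28, 17] *Suppose that, for each $x$, some $g\in\mathcal H$ obeying the constraint has $g(x',y)\le-\rho$ for all $x'\in B(x)$ and $y\ne y_{\max}$. Then (1) holds for $\Phi_\rho^{\rm cstnd}$ with $\Gamma(t)=t$.*

(b) [25; 26 and 27 corrected] *If $\mathcal H$ is full, then $\Phi_{\rm hinge}^{\rm cstnd}$, $\Phi_{\rm sq}^{\rm cstnd}$ and $\Phi_{\exp}^{\rm cstnd}$ admit $\Gamma(t)=t$, $\sqrt{Kt}$ and $\sqrt{2Kt}$, respectively.*

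## 4 Negative results

The first result shows that the three corrections are necessary.

**Theorem 4 (Lower bounds on the constants).** *In the standard setting, let $\mathcal H$ be full. If a loss in the table admits $\Gamma(t)=\sqrt{\Lambda t}$, then $\Lambda$ is at least the value marked "necessary".*

| Loss | Stated in AMMZ | Necessary | Sufficient (Theorems 2, 3) |
|---|---|---|---|
| $\Phi^{\rm sum}_{\rm sq}$ | $1$ | $(c+2)/4$ | $(c+2)/4$ |
| $\Phi^{\rm cstnd}_{\rm sq}$ | $1$ | $2-2/c$ | $2-1/(c-1)$ |
| $\Phi^{\rm cstnd}_{\exp}$ | $2$ | $4-4/c$ | $4-2/(c-1)$ |

The impossibility results of AMMZ also have brief proofs.

**Theorem 5 (Losses with no non-trivial bound).** *Let $f$ be non-decreasing, with $\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}\le f(\mathcal R_L(h)-\mathcal R^*_{L,\mathcal H})$ for all $h\in\mathcal H$ and all distributions. Let $\Phi$ be convex and non-increasing.*

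(a) [6] *In the standard setting, let $c>2$ and $L=\Phi^{\max}$. If, at some $x$, members of $\mathcal H$ predict at least two labels and one member has all scores equal, then $f\ge\frac12$.*

(b) [10] *In the standard setting, if $c>2$, $\mathcal H$ is full and $L=\Phi^{\rm sum}_{\rm hinge}$, then $f\ge\frac16$.*

(c) [14] *In the adversarial setting, if $c=2$, $0\in\mathcal H$, $\mathcal X_0\neq\emptyset$ and $L\in\{\Phi^{\max},\Phi^{\rm sum},\Phi^{\rm cstnd}\}$, then $f\ge\frac12$.*

## 5 Conclusion

The twelve bounds, three of them corrected, follow from domination of the target loss, one transfer inequality and one sum of squares. For the sum squared hinge loss, the constant must grow with the number of classes. For the constrained squared hinge and exponential losses, the best values of $\Lambda$ valid for all $c$ are $2$ and $4$. We do not determine their exact values for a fixed $c\ge3$.

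## References

- B. Ávila Pires, M. Ghavamzadeh and C. Szepesvári. Cost-sensitive multiclass classification risk bounds. *ICML*, 2013.
- B. Ávila Pires and C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. $\mathcal H$-consistency bounds for surrogate loss minimizers. *ICML*, 2022a.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. Multi-class $\mathcal H$-consistency bounds. *NeurIPS*, 2022b.
- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- J. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- A. Mao, M. Mohri and Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. *ICML*, 2023a.
- A. Mao, M. Mohri and Y. Zhong. $\mathcal H$-consistency bounds: characterization and extensions. *NeurIPS*, 2023b.
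- A. Mao, M. Mohri and Y. Zhong. Enhanced $\mathcal H$-consistency bounds. arXiv:2407.13722, 2024.
- M. Mohri and Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 2007.
- Z. Tan and X. Zhang. On loss functions and regret bounds for multi-category classification. *IEEE Transactions on Information Theory*, 2022.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## Contents of Appendix

- A. Related work
- B. Discussion on the published statements
- C. Reduction to conditional regrets
- D. Proof of the bounds for max losses
- E. Auxiliary lemma for convex losses
- F. Proof of the bounds for sum losses
- G. Proof of the bounds for constrained losses
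- H. Proof of the negative results

## A Related work

Passing from conditional regrets to risks by Jensen's inequality is classical (Zhang, 2004; Bartlett et al., 2006; Steinwart, 2007). The form with minimizability gaps is due to Awasthi et al. (2022a).

For constrained losses, Ávila Pires et al. (2013) and Ávila Pires and Szepesvári (2016) reduce the problem to a binary calculation. The latter paper expressly leaves out sum losses. AMMZ already use competitors that change only two scores, choosing a different one for each loss. Mao et al. (2023b) derive a general variational characterization, which is then evaluated loss by loss. Lemma 6 is an elementary version of this two-score idea that needs no characterization and also applies to a sum loss.

No priority is claimed for the constants in Theorem 3(b). To my recollection, Mao et al. (2023b) already use the inequality $P\ge1/(c-1)$ of Appendix G and obtain constants of the same size. The uncorrected constants nevertheless reappear in Mao et al. (2024).

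For sum losses, the minimizer $\frac12\log p$ of the exponential risk is classical (see Zhang, 2004), and Mohri and Zhong (2026) split the conditional risk into pairs of labels. Mao et al. (2023a) extend the exponential and adversarial $\rho$-margin bounds to comp-sum losses. They keep the optimization over a family of competitors in the first case and the sorting of the probabilities in the second. Appendix F needs neither. Its squared hinge step is the familiar descent estimate for a function with Lipschitz gradient. I know of no earlier source for the constant $(c+2)/4$.

The arguments for max and constrained $\rho$-margin losses use the same competitors as AMMZ. They are related to the linear regret bounds for losses that share the Bayes risk of the zero-one loss (Duchi et al., 2018; Tan and Zhang, 2022).

## B Discussion on the published statements

**Normalization.** Theorem [9] has $\Gamma(t)=t$, and its proof uses $\Phi(0)\ge1$. Under that condition it follows from Theorem 1(b). The condition is necessary: for a point mass at $(x,1)$, zero scores have target regret $1$ and surrogate regret $\Phi(0)$.

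**Symmetry.** AMMZ define symmetry through the score vectors at each single point. In the standard setting, their condition implies ours. Their proofs of [15] and [16] permute labels on a whole ball, which is our definition. This holds for every class of the form $\mathcal F^c$, including their linear and neural network classes.

Symmetry at single points would not suffice. Let $c=2$, and let $\mathcal X$ consist of two points within distance $\gamma$. Let $\mathcal H$ consist of all $h$ with $\min_{x'}\rho_h(x',1)\le\rho/2$. Every score vector occurs at each point, $\kappa=1$, and the separation condition of [16] holds. For a point mass at $(x,1)$, however, $h=0$ has target regret $1$ and regret $\frac12$ for $\Phi_\rho^{\max}=\Phi_\rho^{\rm sum}$.

**The three constants.** The proof of [22] changes the score of $y_{\max}$ but discards the terms involving a third label, which can increase. The proofs of [26] and [27] in effect bound $2-p(x,y_{\max})-p(x,\mathsf h(x))$ above by $1$, although it is at least $1$.

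For a quick check of the latter two, take a single point with $p=(\frac12,\frac12,0)$ and zero scores. The target regret is $\frac12$. The constrained squared hinge regret is $2-\frac95<\frac14$, and the constrained exponential regret is $2-3\cdot4^{-1/3}<\frac18$.

## C Reduction to conditional regrets

Inequality (1) says that $\mathbb E\,\Delta\mathcal C_\ell\le\Gamma(\mathbb E\,\Delta\mathcal C_L)$. Each $\Gamma$ above is concave. By Jensen's inequality, it suffices to prove $\Delta\mathcal C_\ell\le\Gamma(\Delta\mathcal C_L)$ at almost every $x$.

Fix $h$ and $x$, and write
$$
p_y=p(x,y),\quad s_y=h(x,y),\quad a=y_{\max},\quad b=\mathsf h(x),\quad \delta=p_a-p_b,\quad P=p_a+p_b.
$$
Every hypothesis has target loss $1$ on all labels other than its prediction. Hence $\mathcal C_\ell^*\ge1-p_a$, and
$$
\Delta\mathcal C_\ell\le r,\qquad\text{where}\quad r:=\mathcal C_\ell(h,x)-(1-p_a)=\delta+p_b\,\ell(h,x,b).
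$$
**It is therefore enough to show that $r\le\Gamma(\Delta\mathcal C_L)$.** In the standard setting $r=\delta$, so there we may assume $\delta>0$, and thus $a\ne b$.

We will use the following domination, valid in both settings:
$$
\ell\le\Phi_\rho^{\max},\qquad \Phi_\rho^{\max}\le\Phi_\rho^{\rm sum},\qquad \Phi_\rho^{\max}\le\Phi_\rho^{\rm cstnd}.\tag{2}
$$
The first inequality holds because $\Phi_\rho^{\max}=\Phi_\rho(m_h)$, and $\ell=1$ forces $m_h\le0$. For the other two, fix $x'$ and keep only the term of the highest-scoring label $y'\ne y$. In the sum loss, this term is $\Phi_\rho(\rho_h(x',y))$. In the constrained loss, it is $1$ if $h(x',y')\ge0$. Otherwise the constraint gives $h(x',y)>0$, so $-h(x',y')\le\rho_h(x',y)$ and the term is at least $\Phi_\rho(\rho_h(x',y))$.

## D Proof of the bounds for max losses

*Proof of Theorem 1.* (a) Outside $\mathcal X_0$ the target regret is zero. For $x\in\mathcal X_0$, let $k=\min\{1,\mu(x)/\rho\}\ge\kappa$. The loss $L=\Phi_\rho(m_h)$ is always at least $1-k$, and by (2) it is $1$ when $\ell=1$. Thus $L\ge1-k+k\ell$.

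By symmetry, $\sup_g m_g(x,a)=\mu(x)$. Since $L\le1$ on the other labels, $\mathcal C_L^*\le1-kp_a$. Subtracting,
$$
\Delta\mathcal C_L\ge k\big(\mathcal C_\ell(h,x)-1+p_a\big)\ge\kappa r.
$$

(b) Here $p_a=1$ almost surely, and $\Phi\ge 0$. Sending the score of $a$ to $+\infty$ gives $\mathcal C_L^*=0$. Hence $\Delta\mathcal C_L=\Phi(\rho_h(x,a))\ge\Phi(0)\,\ell(h,x,a)=\Phi(0)\,r$. $\square$

## E Auxiliary lemma for convex losses

Write $\varphi(u)=\Phi(-u)$. A *transfer of size* $t\ge0$ replaces $(s_a,s_b)$ by $(s_a+t,s_b-t)$. It preserves the sum of the scores. When $\mathcal H$ is full, the resulting decrease in conditional risk is therefore a lower bound on $\Delta\mathcal C_L$, for both sum and constrained losses.

**Lemma 6 (Gain from a transfer).** *Let $0\le\alpha\le\beta$ and $u\le v$. For $t\ge0$, put*
$$G(t)=\alpha\varphi(u)+\beta\varphi(v)-\alpha\varphi(u+t)-\beta\varphi(v-t).$$

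1. *For $\Phi_{\rm hinge}$ and $v\ge0$, we have $G(1)\ge\beta-\alpha$.*
2. *For $\Phi_{\rm sq}$, we have $G(t)\ge2(\beta-\alpha)(1+v)_+\,t-(\alpha+\beta)t^2$.*
3. *For $\Phi_{\exp}$ and $v\ge0$, we have $\sup_tG(t)\ge(\sqrt\beta-\sqrt\alpha)^2$.*

*Proof.* By convexity, $\varphi(u+t)-\varphi(u)$ is non-decreasing in $u$, so we may take $u=v$. In case 1, $\varphi$ is affine with slope $1$ on $[v-1,v+1]$. In case 2, use $\varphi(v\pm t)\le((1+v)_+\pm t)^2$ and expand. In case 3, $G(t)=e^v(\alpha+\beta-\alpha e^t-\beta e^{-t})$. Take $e^{2t}=\beta/\alpha$, or let $t\to\infty$ if $\alpha=0$. $\square$

## F Proof of the bounds for sum losses

*Proof of Theorem 2.* (a) List the labels by non-increasing score $s_y$, starting with $b$. Let $n(y)$ be the number of labels before $y$. Each of these contributes $1$ to the sum at $x'=x$, so $L(h,x,y)\ge n(y)$. For the first label, (2) gives $L(h,x,b)\ge\ell(h,x,b)$.

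By symmetry, we can relabel $g$ so that its order is this list with $a$ and $b$ exchanged. Its loss is then $0$ at $a$, $n(a)$ at $b$, and $n(y)$ at every other $y$. Since $n(a)\geq 1$ unless $a=b$,
$$
\Delta\mathcal C_L\ge p_b\,\ell(h,x,b)+\delta\,n(a)\ge r.
$$

(b) The conditional risk is $\sum_{i\ne j}p_i\,\varphi(s_j-s_i)$. For the exponential loss, it equals
$$
\sum_{i<j}2\sqrt{p_ip_j}+\sum_{i<j}\Big(\sqrt{p_i}\,e^{(s_j-s_i)/2}-\sqrt{p_j}\,e^{(s_i-s_j)/2}\Big)^2.
$$
At the scores $\frac12\log(p_i+\eta)$, all the squares tend to $0$ as $\eta\downarrow0$. The second sum is therefore $\Delta\mathcal C_L$. Keeping only the pair $\{a,b\}$ and using $s_b\ge s_a$ gives
$$
\Delta\mathcal C_L\ge(\sqrt{p_a}-\sqrt{p_b})^2\ge\frac{\delta^2}{2P}\ge\frac{\delta^2}2.
$$

For the squared hinge loss, make a transfer of size $t$. The terms that change fall into the following pairs, where $j\notin\{a,b\}$. Case 2 of Lemma 6 applies to each, with $v\ge0$ in the first row.

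| $\alpha\varphi(u)+\beta\varphi(v)$ | Step | Gain at least |
|---|---|---|
| $p_b\varphi(s_a-s_b)+p_a\varphi(s_b-s_a)$ | $2t$ | $4\delta t-4Pt^2$ |
| $p_b\varphi(s_j-s_b)+p_a\varphi(s_j-s_a)$ | $t$ | $-Pt^2$ |
| $p_j\varphi(s_a-s_j)+p_j\varphi(s_b-s_j)$ | $t$ | $-2p_jt^2$ |

The total is $4\delta t-(cP+2)t^2\ge4\delta t-(c+2)t^2$. Taking $t=2\delta/(c+2)$ gives $\Delta\mathcal C_L\ge4\delta^2/(c+2)$. $\square$

## G Proof of the bounds for constrained losses

*Proof of Theorem 3.* (a) The hypothesis $g$ has loss $0$ at $a$ and at most $1$ elsewhere, so $\mathcal C_L^*\le1-p_a$. By (2), $\Delta\mathcal C_L\ge\mathcal C_\ell(h,x)-(1-p_a)=r$.

(b) The conditional risk is $\sum_y(1-p_y)\varphi(s_y)$. A transfer gains exactly $G(t)$, with
$$\alpha=1-p_a,\qquad \beta=1-p_b,\qquad u=s_a,\qquad v=s_b.$$
Here $v\ge0$ because the scores sum to zero, and $\beta-\alpha=\delta$. Also, $1\le p_b+(c-1)p_a\le(c-1)P$, so $\alpha+\beta=2-P\le K$. The three cases of Lemma 6, with $t=\delta/K$ in the second, bound $\Delta\mathcal C_L$ below by
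$$
\delta,\qquad \frac{\delta^2}K,\qquad \frac{\delta^2}{(\sqrt\alpha+\sqrt\beta)^2}\ge\frac{\delta^2}{2K},
$$
respectively. $\square$

## H Proof of the negative results

All distributions in this section are supported on a single $x$, so the minimizability gaps vanish.

*Proof of Theorem 4.* Take
$$p=(q,\dots,q,\ \pi+\tfrac\delta2,\ \pi-\tfrac\delta2),\qquad 0<q\le\pi,\qquad 2\pi+(c-2)q=1,$$
with $\delta>0$ small. Scores whose last coordinate is maximal predict $c$ and have target regret $\delta$. For such scores, the assumed bound reads $\delta^2\le\Lambda\,\Delta\mathcal C_L$.

*Constrained exponential loss.* Take $q=\pi=1/c$ and $s=0$, and put $w=1-1/c$. The conditional risk of $s$ is $cw$. By the AM–GM inequality, all zero-sum scores have conditional risk at least
$$c\prod_i(1-p_i)^{1/c}=cw\Big(1-\frac{\delta^2}{4w^2}\Big)^{1/c}.$$
Thus $\Delta\mathcal C_L\le\delta^2/(4w)+O(\delta^4)$. Letting $\delta\to0$ gives $\Lambda\ge4w$.

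*A quadratic calculation.* Consider $\sum_iw_iu_i^2$ on the hyperplane $\sum_iu_i=c$. Suppose that the weights are positive, the last two are $w\pm\varepsilon$, and the others are fixed. Put $S(\varepsilon)=\sum_i1/w_i$. By the Cauchy–Schwarz inequality, the minimum is $c^2/S(\varepsilon)$, attained at $u_i(\varepsilon)=c/(w_iS(\varepsilon))$.

The last two coordinates of $u(0)$ agree, so the value at $u(0)$ does not depend on $\varepsilon$. Its excess over the minimum is
$$
\frac{c^2}{S(0)}-\frac{c^2}{S(\varepsilon)}=\frac{2c^2\varepsilon^2}{w^3S(0)^2}+O(\varepsilon^4).\tag{3}
$$
Suppose that a convex risk equals this quadratic, up to an additive constant, on a fixed neighborhood of $u(0)$. For small $\varepsilon$, the point $u(\varepsilon)$ is then a local minimizer of the risk, hence a global one. So (3) is the regret of $u(0)$.

*Constrained squared hinge loss.* Take $q=\pi=1/c$, $u_i=1+s_i$ and $w_i=1-p_i$. Then $w=1-1/c$, $\varepsilon=\delta/2$ and $S(0)=c/w$. The point $u(0)$ corresponds to $s=0$, near which the positive parts can be dropped. By (3), the regret is $\delta^2/(2w)+O(\delta^4)$, so $\Lambda\ge2w$.

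*Sum squared hinge loss.* The risk depends only on score differences, so normalize $\sum_i s_i=0$ and put $u_i=1-s_i$. When all differences lie in $(-1,1)$, the risk is
$$
\sum_ip_i\sum_{j}(u_i+s_j)^2-1=\sum_i(1+cp_i)u_i^2-c-1.
$$
Thus $w=1+c\pi$ and $\varepsilon=c\delta/2$. At $u(0)$, the last two scores are equal, and they exceed every other score by
$$
\frac c{S(0)}\Big(\frac1{1+cq}-\frac1{1+c\pi}\Big)=\frac{\pi-q}{\pi+q}\in[0,1).
$$
So label $c$ is predicted and (3) applies. Letting $\delta\to0$ gives $\Lambda\ge2w^3S(0)^2/c^4$. Now let $q\to0$. Then $w\to(c+2)/2$ and $S(0)\to c^2/(c+2)$, so $\Lambda\ge(c+2)/4$. $\square$

*Proof of Theorem 5.* Since $f$ is non-decreasing, it suffices to exhibit a surrogate minimizer with the stated target regret.

(a), (c) In (a), choose a label $y_1\ne c$ predicted at $x$ by some member of $\mathcal H$, and a label $y_2\notin\{y_1,c\}$. In (c), choose $x\in\mathcal X_0$ and let $y_1,y_2$ be the two labels. Give each probability $\frac12$.

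For any hypothesis, evaluate the two losses at $x'=x$. The two arguments of $\Phi$ have a non-positive sum, so convexity and monotonicity make the surrogate risk at least $\Phi(0)$. The hypothesis with equal scores in (a), or $0$ in (c), attains this value. Its target risk is $1$, whereas the best in class is $\frac12$.

(b) Take $p=(\frac12,\frac13,\frac16,0,\dots,0)$. Keep five terms of the conditional risk and use $z_+\ge z$. This bounds the risk below by
$$
\tfrac12(1+s_2-s_1)+\tfrac13(2+s_1+s_3-2s_2)+\tfrac16(2+s_1+s_2-2s_3)=\tfrac32.
$$
The scores $(1,1,0,-1,\dots,-1)$ attain $\frac32$. They predict label $2$, so their target regret is $\frac16$. $\square$
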